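# Minimax estimation of a large hazard rate: when can the statistician match the dealer?

Claude

*Autonomous unpublished manuscript*

**Abstract** A hazard rate is estimated on the unit interval from $n$ uncensored lifetimes under the mean integrated squared error (MISE). It belongs to a cosine Sobolev class of integer order $\alpha$ and fixed radius, and its integral is at most $\lambda_n$, where $1\le\lambda_n=O(\ln n)$. The existing sharp theory keeps $\lambda_n$ fixed. In terms of the least expected number of survivors $m=ne^{-\lambda_n}$, we prove the following. (i) The Pinsker-type formula for the minimax MISE remains valid if $m\gg\lambda_n^{2\alpha+1}$. If $m\ll\lambda_n^{2\alpha+1}$, the sharp constant comes from a clamped eigenvalue problem. (ii) An explicit condition on $\lambda_n$ is necessary and sufficient for one estimator to be sharp minimax for all integer orders and all radii. For $m=(\ln n)^s$ it holds if and only if $s\notin\{3,5,7,\dots\}$. (iii) For $s=2\alpha+1$ even the rate is lost. The minimax MISE is of order $(\ln n)^{-2\alpha}$, whereas among estimators that are rate minimax for a smoother class it is asymptotic to an explicit constant times $(\ln\ln\ln n/\ln n)^{2\alpha}$.

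**Keywords** Adaptation · Coefficient of difficulty · Extrapolation · MISE · Sharp minimax

## 1 Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with hazard rate $h$ and survivor function $G(x)=\exp(-\int_0^xh)$. We estimate $h$ on $[0,1]$, and $\|\cdot\|$ is the norm of $L_2[0,1]$. Put $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ and $\theta_j=\int_0^1h\varphi_j$. For a positive integer $\alpha$ and $Q>0$ consider the class

$$\mathcal S(\alpha,Q,\lambda)=\Big\{h\ge0:\ \sum_{j\ge1}(\pi j)^{2\alpha}\theta_j^2\le Q,\ \ \theta_0\le\lambda\Big\}.\tag{1}$$

We call $\lambda$ the level of the class. The maximal MISE of an estimator $\check h$ and the minimax MISE are

$$\mathcal R(\check h,\alpha,Q)=\sup_{h\in\mathcal S(\alpha,Q,\lambda)}E_h\|\check h-h\|^2,\qquad R_n(\alpha,Q)=\inf_{\check h}\mathcal R(\check h,\alpha,Q).$$

An estimator is sharp minimax if the ratio of these quantities tends to one, and rate minimax if the ratio is bounded.

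For a fixed level, Efromovich (2016) proved that

$$R_n(\alpha,Q)\sim P(\alpha,Q)\Big(\frac{e^\lambda-1}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad P(\alpha,Q)=[Q(2\alpha+1)]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\frac{2\alpha}{2\alpha+1}}.\tag{2}$$

Here $P$ is the constant of Pinsker (1980), and $e^\lambda-1$ is called the coefficient of difficulty. That paper describes the problem as a game in which a *dealer* knows the class and a *statistician* does not. It shows that a single estimator attains (2) for all $(\alpha,Q)$, so the statistician matches the dealer.

The coefficient of difficulty is exponential in the level, and it is already comparable with $n$ when $\lambda$ is near $\ln n$. This is the situation of a cohort that nearly dies out during the period of interest. We therefore ask: *for which levels can the statistician match the dealer, and what is lost when this is impossible?* Throughout, $\alpha$ and $Q$ are fixed and

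$$1\le\lambda=\lambda_n=O(\ln n).\tag{3}$$

Sharp hazard rate theory has since been extended to truncated and censored data (Efromovich and Chu 2018) and to conditional hazard rates (Efromovich 2024). Adaptive rates were obtained by, among others, Brunel and Comte (2005) and Reynaud-Bouret (2006). The minimax results of these papers do not cover a level that grows with $n$.

The closest results concern other models. For regression with a vanishing design density, Gaïffas (2005) found the price of pointwise adaptation. In the same model, Antoniadis et al. (2014) found $L_2$ rates and attained them adaptively, without loss when the zero is of exponential order. A loss from adaptation is classical for pointwise risks (Lepski 1990; Brown and Low 1996), and it occurs for the $L_2$ risk in severely ill-posed inverse problems (Tsybakov 2000; Cavalier et al. 2004).

The answer to our question is stated in terms of

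$$m=ne^{-\lambda},\qquad z_\alpha=\frac m{\lambda^{2\alpha+1}},\qquad L=\ln\ln n.\tag{4}$$

Over the class, $m$ is the least expected number of subjects alive at time 1. We show that (2) persists when $z_\alpha\to\infty$. When $z_\alpha\to0$, the dealer attains the minimax MISE by discarding the latest failures and extrapolating. In the range where consistent estimation is possible, the statistician can match the dealer in both regimes, except in the windows

$$L^{-A}\le z_\alpha\le AL^{2\alpha+1},\qquad A>0\text{ a constant}.\tag{5}$$

There is one window for each $\alpha$. So, as the level rises, adaptation is repeatedly lost and regained.

**Remark 1** Here is an informal explanation. The number at risk changes by a constant factor over a distance $1/\lambda$, and the optimal bandwidth is $m^{-1/(2\alpha+1)}$. The variance is therefore carried by about $z_\alpha^{1/(2\alpha+1)}$ parameters near the right endpoint. If they are few, the MISE behaves like a pointwise risk, and adaptation inflates the noise by a factor of order $L$. Under extrapolation, this inflation only moves the last usable point by about $(\ln L)/\lambda$, which is harmless once $\ln(1/z_\alpha)\gg\ln L$. These two comparisons give the two ends of (5).

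Section 2 contains the lower bounds. Section 3 gives the estimators and the main result, Theorem 6. A discussion is in Sect. 4 and the proofs are in Sect. 5.

## 2 Lower minimax bounds

Condition (3) is assumed in all statements, and all of them also hold along subsequences of sample sizes. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$.

Let $H_0^\alpha[-1,1]$ be the Sobolev space of order $\alpha$ whose elements have vanishing derivatives of orders $0,\dots,\alpha-1$ at $\pm1$. Set

$$\mu_\alpha=\min\Big\{\int_0^1(u^{(\alpha)})^2:\ u\in H_0^\alpha[-1,1],\ u\text{ even},\ \int_0^1u^2=1\Big\}.\tag{6}$$

For instance, $\mu_1=\pi^2/4$, and $\mu_2\approx31.29$ is the first eigenvalue of a clamped beam of length 2.

**Theorem 1** (Dealer)

(i) *If $z_\alpha\to\infty$, then* $R_n(\alpha,Q)\ge(1+o(1))P(\alpha,Q)[(e^\lambda-1)/n]^{2\alpha/(2\alpha+1)}$.

(ii) *If $z_\alpha\asymp1$, then* $R_n(\alpha,Q)\ge c\lambda^{-2\alpha}$.

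(iii) *If $z_\alpha\to0$, then*

$$R_n(\alpha,Q)\ge(1+o(1))\frac Q{\mu_\alpha}\Big(\frac{\ln(1/z_\alpha)}\lambda\Big)^{2\alpha}.\tag{7}$$

The next bound concerns an estimator that must serve two classes. Define

$$\Psi(y)=\max_{t>0}\ \min\{Qt^{2\alpha}/\mu_\alpha,\ ye^{-t}\},\qquad y>0.\tag{8}$$

At the maximizing $t$ the two entries are equal. Hence $\Psi(y)\sim y$ as $y\to0$, and $\Psi(y)\sim Q\mu_\alpha^{-1}(\ln y)^{2\alpha}$ as $y\to\infty$. In particular, $\Psi(y)\ge c\min(y,1)$.

**Theorem 2** (Statistician inside a window) *Suppose that* (5) *holds for some $A$ and all large $n$. If $\check h$ is rate minimax for $\mathcal S(\beta,Q',\lambda)$ with an integer $\beta>\alpha$ and some $Q'>0$, then*

$$\mathcal R(\check h,\alpha,Q)\ge(1+o(1))\,\lambda^{-2\alpha}\,\Psi\big(4(\beta-\alpha)L/z_\alpha\big).\tag{9}$$

A different obstruction appears when a fixed part of the interval may contain no data.

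**Theorem 3** (Statistician at higher levels) *If $\lambda/\ln n$ converges to a limit larger than 1, then no estimator is sharp minimax for all classes* (1) *with $\alpha\in\{1,2\}$ and $Q>0$.*

## 3 Efficient and adaptive estimation

Let $Y(x)=\sum_lI(X_l\ge x)$ be the number at risk. We estimate $\int_0^1\phi h$ by the Nelson–Aalen statistic

$$\hat\theta(\phi)=\sum_l\phi(X_l)I(X_l\le1)/Y(X_l).$$

The dealer uses two families of estimators. The first is Pinsker's family,

$$\check h_{\gamma,J}=\sum_{0\le j<J}[1-(j/J)^\gamma]\,\hat\theta(\varphi_j)\varphi_j.$$

With $d=e^\lambda-1$, the dealer's cutoff is

$$J_n=\Big[\frac{nQ(\alpha+1)(2\alpha+1)}{\alpha\pi^{2\alpha}d}\Big]^{1/(2\alpha+1)}.\tag{10}$$

The second family extrapolates. Put $K=\lceil\ln n\rceil$ and divide the interval into cells $B_i=((i-1)/K,i/K]$. Let $\psi_{ij}$, $j\ge0$, be the orthonormal Legendre polynomials of $B_i$, extended by zero. For $1\le k\le K$ define

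$$\tilde h_{\gamma,k}=\sum_{i\le k}\sum_{j<\gamma}\hat\theta(\psi_{ij})\psi_{ij}\quad\text{on }[0,k/K].\tag{11}$$

On $(k/K,1]$, let $\tilde h_{\gamma,k}$ be the polynomial of degree less than $\gamma$ in the variable $(1-x)^2$ whose derivatives of orders $0,\dots,\gamma-1$ at $k/K$ agree with those of the last piece of (11). It exists and is unique because $(1-x)^2$ has a nonzero derivative at $k/K<1$.

**Theorem 4** (Sharpness of the dealer's bounds) *The bound of Theorem 1(i) is attained by $\check h_{\alpha,J}$ for any $J\sim J_n$. The estimator $\tilde h_{\alpha,K-t}$ with $t=\lceil K\lambda^{-1}\max\{\ln(1/z_\alpha),0\}\rceil$ attains the bound of Theorem 1(iii), and it attains that of Theorem 1(ii) up to a constant factor.*

It follows that $R_n(\alpha,Q)\to0$ if and only if

$$\limsup_{n\to\infty}\lambda/\ln n\le1.\tag{12}$$

We now define a data-driven estimator. Its only tuning parameter is a sequence $\omega=\omega_n\to\infty$ with $\omega\le L$. Split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lfloor n/\omega\rfloor$, and mark their statistics by the subscripts 1 and 2.

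The first step uses the first part to choose the order of extrapolation, by a version of the rule of Lepski (1990). For $\gamma=1,\dots,K$, let $k_\gamma$ be the largest $k\in\{1,\dots,K\}$ with $Y_1(k/K)\ge\omega LK^{2\gamma+1}$, or 1 if there is none. Put $t_\gamma=K-k_\gamma$, $\tilde h_\gamma=\tilde h_{\gamma,k_\gamma}$, and

$$\varepsilon_\gamma=(\ln\omega)^{1/2}K^{-\gamma}(1+t_\gamma)^{\gamma-1/2}+(t_\gamma/K)^{\gamma+1/4},$$

$$\hat\alpha=\max\{\beta\le K:\ \|\tilde h_\beta-\tilde h_\gamma\|\le\varepsilon_\gamma\text{ for all }\gamma<\beta\}.\tag{13}$$

Let $g_0$ be $\tilde h_{\hat\alpha}$ with its values truncated to $[0,2K]$.

The second step is a hold-out selection (see, e.g., Wegkamp 2003) with a handicap in favor of $g_0$. Let $\mathcal G$ consist of $g_0$ and of the estimators $\check h_{\gamma,J}$ with $\gamma\le K$ and $J=(1+1/K)^i$, $0\le i\le K^2$. The latter are also computed from the first part and truncated to $[0,2K]$. If $Y_2(1)<2K^2$, set $\hat h=g_0$. Otherwise set

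$$\hat h=\operatorname*{argmin}_{g\in\mathcal G}\big\{\|g\|^2-2\hat\theta_2(g)+\operatorname{pen}(g)\big\},\qquad\operatorname{pen}(g)=\frac{\omega^2LK}{Y_2(1)}I(g\ne g_0).\tag{14}$$

**Theorem 5** (Data-driven estimator) *Assume* (12). *For all $\alpha$ and $Q$ the following hold.*

(i) *If $z_\alpha\to\infty$, then* $\mathcal R(\hat h,\alpha,Q)\le(1+o(1))R_n(\alpha,Q)+C\omega^3L\lambda/m$.

(ii) *If $z_\alpha<L$ and $\ln\omega=o(\ln(L/z_\alpha))$, then*

$$\mathcal R(\hat h,\alpha,Q)\le(1+o(1))\frac Q{\mu_\alpha}\Big(\frac{\ln(L/z_\alpha)}\lambda\Big)^{2\alpha}.\tag{15}$$

We can now answer the question of the Introduction.

**Theorem 6** (When the statistician matches the dealer) *Let $\lambda_n$ satisfy* (3). *An estimator that is sharp minimax for $\mathcal S(\alpha,Q,\lambda_n)$ for every positive integer $\alpha$ and every $Q>0$ exists if and only if both of the following hold:*

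(a) *condition* (12) *is satisfied;*

(b) *for each $\alpha$ and each $A$, relation* (5) *holds for only finitely many $n$.*

*In that case* (14) *is such an estimator, provided that $\omega_n$ increases slowly enough. The admissible speed depends only on the sequence $\lambda_n$.*

For example, take $\lambda=\ln n-s\ln\ln n$ with $s$ real, so that $m=(\ln n)^s$ and $z_\alpha\sim(\ln n)^{s-2\alpha-1}$. Then sharp adaptation is possible exactly when $s\notin\{3,5,7,\dots\}$.

The last theorem gives the loss inside a window. Its estimator may use the parameters of two classes, but it is not told which class was dealt.

**Theorem 7** (Price of adaptation) *Let $\alpha<\beta$ be positive integers and $Q,Q'>0$. Suppose that* (5) *holds for some $A$ and all large $n$. In each of the following cases there is an estimator $h^*$ that is sharp minimax for $\mathcal S(\beta,Q',\lambda)$ and satisfies the stated bound.*

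(i) *If $z_\alpha=o(L)$, then $\mathcal R(h^*,\alpha,Q)$ is at most the right side of* (15).

(ii) *If $z_\alpha\ge cL$ and $z_\alpha=o(L^{2\alpha+1})$, then* $\mathcal R(h^*,\alpha,Q)\le(4+o(1))(\beta-\alpha)L\lambda/m$.

These bounds coincide with (9), except that for $z_\alpha\asymp L$ they agree with it only in order. Table 1 collects the consequences.

**Table 1** Asymptotic best maximal MISE over $\mathcal S(\alpha,Q,\lambda)$, multiplied by $\lambda^{2\alpha}$. The statistician must also be rate minimax for a class of order $\beta>\alpha$.

| Zone | Dealer | Statistician |
|---|---|---|
| $L\ll z_\alpha\ll L^{2\alpha+1}$ | $P(\alpha,Q)z_\alpha^{-2\alpha/(2\alpha+1)}$ | $4(\beta-\alpha)L/z_\alpha$ |
| $1\ll z_\alpha\ll L$ | $P(\alpha,Q)z_\alpha^{-2\alpha/(2\alpha+1)}$ | $Q\mu_\alpha^{-1}\ln^{2\alpha}(L/z_\alpha)$ |
| $z_\alpha\asymp1$ | of order 1 | $Q\mu_\alpha^{-1}\ln^{2\alpha}L$ |
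| $L^{-A}\le z_\alpha\ll1$ | $Q\mu_\alpha^{-1}\ln^{2\alpha}(1/z_\alpha)$ | $Q\mu_\alpha^{-1}\ln^{2\alpha}(L/z_\alpha)$ |

## 4 Discussion

*Coefficient of difficulty.* Read literally, (2) suggests that consistent estimation requires $m\to\infty$. In fact (12) suffices, and it allows $m\to0$. Conversely, $m\to\infty$ does not ensure (2). If $z_\alpha\to0$, the right side of (2) exceeds the minimax MISE by an unbounded factor.

*The function class.* The exceptional exponents are odd integers because they have the form $2\alpha+1$ and, as in Efromovich (2016), the orders are integers. The evenness requirement in (6) comes from the boundary conditions of the cosine class. We make no claim for other boundary conditions.

*Other intervals.* The results apply to an interval $[a,a+1]$ conditionally on the number of subjects alive at time $a$. That number then plays the role of $n$.

*What is not determined.* We have not found the dealer's constant for $z_\alpha\asymp1$, or the statistician's constants for $z_\alpha\asymp L$ and $z_\alpha\asymp L^{2\alpha+1}$. Theorem 6 does not need them. Levels beyond (3) are not treated. All results are asymptotic, and nothing is claimed about the small-sample performance of (14).

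## 5 Proofs

We write $z=z_\alpha$ and take $n$ sufficiently large. Hazard rates built for lower bounds equal 1 on $(1,\infty)$. An event is called *negligible* if, uniformly over the class considered, its probability is $o(K^{-r})$ for every fixed $r$.

**Preliminaries.** The sum in (1) is finite exactly when the even 2-periodic extension of $h$ is locally in $H^\alpha$, and it then equals $\|h^{(\alpha)}\|^2$. For $h\in\mathcal S(\alpha,Q,\lambda)$ we have $\|h^{(\gamma)}\|^2\le Q$ for $1\le\gamma\le\alpha$, and $\|h^{(\gamma)}\|_\infty\le C$ for $1\le\gamma<\alpha$. Using $\ln G(x)=-\theta_0x+\int_x^1(h-\theta_0)$, we also get

$$|h-\theta_0|\le\sqrt Q,\qquad nG(x)\ge me^{(\lambda-\sqrt Q)(1-x)},\qquad\int_0^x\frac hG=\frac1{G(x)}-1.\tag{16}$$

Three consequences of (3) and (4) will be used. If $z\le L^C$, then $\lambda\ge(1-o(1))K$. If (5) holds, then $\lambda\sim K$. If $z\ge1$, then $m\ge cK^3$.

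Let $N(x)=\sum_lI(X_l\le x)$, and let $M(x)=N(x)-\int_0^xYh$ be the counting process martingale (Andersen et al. 1993). Then

$$\hat\theta(\phi)-\int_0^1\phi h=\xi(\phi)-\int_0^1\phi hI(Y=0),\qquad\xi(\phi)=\int_0^1\frac{\phi I(Y>0)}Y\,dM.\tag{17}$$

The variable $\xi(\phi)$ is centered. Since $Y(x)$ is binomial and $1/y\le1/(y+1)+3/[(y+1)(y+2)]$ for $y\ge1$,

$$E_h\xi^2(\phi)\le\int_0^1\phi^2\frac h{nG}\Big(1+\frac3{nG}\Big).\tag{18}$$

For an orthonormal system supported in $[0,x]$, Bessel's inequality bounds the expected sum of squares of the terms $\int\phi hI(Y=0)$ by

$$\|h\|^2\Pr(Y(x)=0)\le CK^2e^{-nG(x)}.\tag{19}$$

We use Bernstein's inequality for martingales (see van de Geer 1995) in the following form. If $u$ is predictable, $|u|\le b$ and $\int_0^1u^2Yh\le V$, then

$$\Pr\Big(\Big|\int_0^1u\,dM\Big|>\sqrt{2Vv}+2bv\Big)\le2e^{-v},\qquad v>0.\tag{20}$$

When a deterministic lower bound on $Y$ holds only on some event, we apply (20) after inserting into $u$ the predictable indicator of that bound. This does not change the integral on the event.

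Let $e_\alpha$ be a minimizer in (6). For $0<\ell<1$ put

$$e_{\alpha,\ell}(x)=\ell^{-1/2}e_\alpha((1-x)/\ell)\,I(x\ge1-\ell).$$

Then $\|e_{\alpha,\ell}\|=1$ and $\|e_{\alpha,\ell}^{(\alpha)}\|^2=\mu_\alpha\ell^{-2\alpha}$.

**Lemma 1** *Let $\lambda\to\infty$, $0<t<\lambda$ and $0<\rho\le Qt^{2\alpha}/\mu_\alpha$. Put $\delta=(Qt/\lambda)^{1/2}$, $r=\rho^{1/2}\lambda^{-\alpha}$, $h_0=\lambda-\delta$ and $h_\pm=h_0\pm re_{\alpha,t/\lambda}$. Then $h_\pm\in\mathcal S(\alpha,Q,\lambda)$, and the sample log-likelihood ratios $\Xi_\pm=\ln(dP_\pm/dP_0)$ satisfy*

$$E_\pm\Xi_\pm\le(1/2+o(1))\mathcal I,\qquad\operatorname{Var}_\pm\Xi_\pm\le C\mathcal I,\qquad\text{where }\mathcal I=e^{2\delta}ze^t\rho.$$

*Proof* For $f=h_\pm-h_0$ we have $\|f'\|^2\le\|f^{(\alpha)}\|^2\le Q$ and $f(1-t/\lambda)=0$. Hence $|f|\le\delta$ and $\lambda-2\delta\le h_\pm\le\lambda$, which proves the first claim.

On the support of $f$ we have $nG_\pm\le me^{t+2\delta}$, so $n\lambda^{-1}\int f^2G_\pm\le\mathcal I$. Under $P_\pm$,

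$$\Xi_\pm=\int_0^1\ln\frac{h_\pm}{h_0}\,dM+\int_0^1\phi Y,\qquad\phi=h_\pm\ln\frac{h_\pm}{h_0}-f=(1+o(1))\frac{f^2}{2\lambda}.$$

The first integral is centered and has variance at most $C\mathcal I$. The second has mean at most $(1/2+o(1))\mathcal I$. It is a sum of $n$ independent variables with values in $[0,C/\lambda]$, so its variance is at most $C\mathcal I$. ∎

**Proof of Theorem 1** For any estimator, the larger of its MISEs at $h_+$ and $h_-$ is at least $r^2[1-\mathrm{TV}(P_+,P_-)]$. By Lemma 1 and Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le C\sqrt{\mathcal I}$. For (ii), take $t=1$ and a small constant $\rho$. For (iii), take $t=(1-\epsilon)\ln(1/z)$, which is less than $\lambda$, and $\rho=Qt^{2\alpha}/\mu_\alpha$. Then $\mathcal I\to0$, and letting $\epsilon\downarrow0$ gives (7).

For (i), we spread the Sobolev budget over subintervals, as in Efromovich (2016), and apply the van Trees inequality (Gill and Levit 1995). Since $J_n/\lambda\asymp z^{1/(2\alpha+1)}\to\infty$, we can divide $[0,1]$ into subintervals of a common length $\Delta$ such that $\lambda\Delta\to0$ and $J_0:=J_n\Delta\to\infty$. Let $s_k^2$ be the average of $\lambda e^{\lambda x}/n$ over the $k$th subinterval. Then $\sum_ks_k^2=d/(n\Delta)$.

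The operator $(-1)^\alpha(d/dx)^{2\alpha}$ on $[0,1]$ with clamped boundary conditions has eigenvalues $\nu_j\sim(\pi j)^{2\alpha}$. Rescale its eigenfunctions to the $k$th subinterval and extend them by zero. This gives an orthonormal system $f_{kj}$ whose $\alpha$th derivatives are orthogonal, with squared norms $\nu_j\Delta^{-2\alpha}$.

Fix $\epsilon\in(0,1)$. Let $\zeta_{kj}$ be independent variables with a common smooth density that is supported in some $[-b,b]$, has second moment 1, and has Fisher information at most $1+\epsilon$. Put

$$f=\sum_k\sum_{\epsilon J_0\le j<J_0}\tau_{kj}\zeta_{kj}f_{kj},\qquad\tau_{kj}^2=(1-\epsilon)s_k^2[(J_0/j)^\alpha-1].$$

By (10),

$$E\|f^{(\alpha)}\|^2\le(1-\epsilon+o(1))\frac dn\,\frac{\alpha\pi^{2\alpha}J_n^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=(1-\epsilon+o(1))Q.$$

Each independent summand of $\|f^{(\alpha)}\|^2$ is at most $C/J_0$. Thus its variance tends to zero, and $\Pr(\|f^{(\alpha)}\|^2>Q)\to0$.

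For every realization, $\|f'\|\le b\sqrt Q$ and $f$ vanishes at the ends of the subintervals. Hence $|f|\le\delta:=b\sqrt{Q\Delta}\to0$. The hazard rate $h=\lambda-\delta+f$ therefore lies between $\lambda-2\delta$ and $\lambda$, and it belongs to (1) with probability tending to one.

The Fisher information of the sample for the coefficient of $f_{kj}$ is $n\int f_{kj}^2G/h\le(1+o(1))s_k^{-2}$, uniformly. By the van Trees inequality, the Bayes MISE is at least

$$\sum_{k,j}\frac1{(1+o(1))s_k^{-2}+(1+\epsilon)\tau_{kj}^{-2}}\ge\frac{1-\epsilon}{1+\epsilon}\sum_{k,j}s_k^2[1-(j/J_0)^\alpha]\ge\frac{1-\epsilon}{1+\epsilon}\,\frac{dJ_n}n\Big(\frac\alpha{\alpha+1}-\epsilon-o(1)\Big).$$

Any estimator may be projected onto the compact convex set of hazard rates with all $|\zeta_{kj}|\le b$. Its loss is then at most $4b^2\sum\tau_{kj}^2=O(dJ_n/n)$. Realizations outside (1) thus contribute $o(dJ_n/n)$ to the Bayes MISE. Now let $\epsilon\downarrow0$ and use the identity

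$$\frac\alpha{\alpha+1}\,\frac{dJ_n}n=P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)}.\tag{21}$$

∎

The next two proofs use Theorem 4, whose proof does not depend on them.

**Proof of Theorem 2** Under (5) we have $\ln\lambda=L+o(1)$ and $\ln(1/z_\beta)\asymp L$. Hence $R_n(\beta,Q')\asymp(L/\lambda)^{2\beta}$.

Fix $\epsilon\in(0,1)$ and put $y=4(\beta-\alpha)L/z$. Apply Lemma 1 with the maximizer $t$ in (8) and with $\rho=(1-\epsilon)\Psi(y)$. Since $L^{-C}\le y\le L^C$, we have $t=O(\ln L)$, $\delta\to0$ and $\rho\ge L^{-C}$. Moreover, $\mathcal I\le(4+o(1))(1-\epsilon)(\beta-\alpha)L$.

Let $F=\{\|\check h-h_+\|\le(1-\epsilon)r\}$. On $F$ we have $\|\check h-h_0\|\ge\epsilon r$. The constant $h_0$ belongs to $\mathcal S(\beta,Q',\lambda)$, so

$$P_0(F)\le C(L/\lambda)^{2\beta}(\epsilon r)^{-2}\le\exp\{-[2(\beta-\alpha)-o(1)]L\}.$$

With $v=(2-\epsilon)(\beta-\alpha)L$, a change of measure and Chebyshev's inequality give

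$$P_+(F)\le e^vP_0(F)+P_+(\Xi_+>v)\to0.$$

The MISE at $h_+$ is therefore at least $(1-o(1))(1-\epsilon)^3\lambda^{-2\alpha}\Psi(y)$. Let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3** Put $\ell_*=1-\lim(\ln n)/\lambda\in(0,1)$. By Theorems 1 and 4, $R_n(\alpha,Q)\to Q\ell_*^{2\alpha}/\mu_\alpha$. Suppose that one estimator is sharp minimax for all the classes in question.

Take $\ell\in(\ell_*/2,\ell_*)$. Let $f_1$ and $f_2$ be fixed nonconstant functions that agree on $[0,1-\ell]$, where $f_i$ has a finite Sobolev sum of order $i$. With $b=\max_i\|f_i\|_\infty$, the hazard rate $\lambda-b+f_i$ belongs to $\mathcal S(i,\|f_i^{(i)}\|^2,\lambda)$. For both hazard rates $nG(1-\ell)\to0$, so the total variation distance between the two sample laws tends to zero. Minkowski's inequality with respect to the minimum of these laws gives

$$\|f_1-f_2\|\le\ell_*\mu_1^{-1/2}\|f_1'\|+\ell_*^2\mu_2^{-1/2}\|f_2''\|.\tag{22}$$

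Given $\epsilon>0$, choose a smooth $u$, supported in a small neighborhood of zero, with $u(0)=0$, $u'(0)=1$ and $\int(u^2+u'^2)\le\epsilon^2$. Set $f_1(x)=u(x-1+\ell)$. Let $f_2=f_1$ on $[0,1-\ell]$, and on $[1-\ell,1]$ let

$$f_2=p_\ell+Te_{2,\ell},\qquad p_\ell(x)=\frac{\ell^2-(1-x)^2}{2\ell},\qquad T>0.$$

Then $f_2\in H^2[0,1]$ and $f_2'(0)=f_2'(1)=0$, so (22) applies. Since $p_\ell''$ is constant and $e_{2,\ell}'$ vanishes at $1-\ell$ and at 1, we have $\int p_\ell''e_{2,\ell}''=0$. Bounding the left side of (22) below by $\int(f_2-f_1)e_{2,\ell}$, we obtain

$$T+\int p_\ell e_{2,\ell}-\epsilon\le\epsilon+[(\ell_*/\ell)^4T^2+C_u]^{1/2},$$

where $C_u$ does not depend on $\ell$ or $T$.

Let $\ell\uparrow\ell_*$, then $T\to\infty$, and then $\epsilon\downarrow0$. The result is $\int p_{\ell_*}e_{2,\ell_*}\le0$. However, the first eigenfunction of a clamped beam has constant sign, so $e_2$ may be taken positive on $(-1,1)$. This is a contradiction. ∎

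The following deterministic bound rests on the classical optimal recovery property of spline interpolation (see Micchelli and Rivlin 1977).

**Lemma 2** *Let $h$ have a finite Sobolev sum of order $\gamma$. Put $t=K-k$ and $D_{\gamma,k}^2=\sum_{i\le k}\sum_{j<\gamma}[\hat\theta(\psi_{ij})-\int h\psi_{ij}]^2$. Then*

$$\|\tilde h_{\gamma,k}-h\|\le\mu_\gamma^{-1/2}(t/K)^\gamma\|h^{(\gamma)}\|_{L_2[k/K,1]}+C_\gamma(1+t)^{\gamma-1/2}\big(D_{\gamma,k}+K^{-\gamma}\|h^{(\gamma)}\|\big).\tag{23}$$

*Proof* Put $W=D_{\gamma,k}+K^{-\gamma}\|h^{(\gamma)}\|$ and $u=\tilde h_{\gamma,k}-h$. Taylor's formula on each cell gives $\|u\|_{L_2[0,k/K]}\le CW$. This settles the case $t=0$.

Let $t\ge1$. On $B_k$ we have $u^{(\gamma)}=-h^{(\gamma)}$. The Sobolev embedding, rescaled to that cell, gives

$$|u^{(j)}(k/K)|\le CK^{j+1/2}W,\qquad j<\gamma.$$

Let $p$ be the extrapolating polynomial built from the true derivatives of $h$ at $k/K$. By linearity and scaling,

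$$\|\tilde h_{\gamma,k}-p\|_{L_2[k/K,1]}\le C\sum_{j<\gamma}(t/K)^{j+1/2}|u^{(j)}(k/K)|\le Ct^{\gamma-1/2}W.$$

After reflection about 1, the function $h-p$ is a symmetric element of $H_0^\gamma[k/K,2-k/K]$. Since $p^{(2\gamma)}=0$, integration by parts and symmetry show that $(h-p)^{(\gamma)}$ is orthogonal to $p^{(\gamma)}$ on $[k/K,1]$. Its norm on this interval is thus at most that of $h^{(\gamma)}$. By (6), $\|h-p\|_{L_2[k/K,1]}$ is at most the first term of (23). ∎

**Proof of Theorem 4** First let $z\to\infty$, and put $w_j=\max\{1-(j/J)^\alpha,0\}$. Since $m\ge cK^3$, the contribution (19) is $o(1/n)$. The squared bias is at most

$$Q(\pi J)^{-2\alpha}\sim\frac{dJ_n}n\,\frac\alpha{(\alpha+1)(2\alpha+1)}.$$

By (18), the variance term is at most

$$\frac{1+3/m}n\int_0^1\Big(\sum_{j\ge0}w_j^2+S(x)\Big)\frac{h(x)}{G(x)}\,dx,\qquad S(x)=\sum_{j\ge1}w_j^2\cos(2\pi jx).$$

Here $\int_0^1h/G\le d$ and $\sum w_j^2\sim2\alpha^2J/[(\alpha+1)(2\alpha+1)]$.

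Summation by parts gives $|S(x)|\le\min\{J,1/\sin(\pi x)\}$. So, for any $\epsilon>0$, we have $|S|\le\epsilon J$ outside a set of measure at most $1/(\epsilon J)$. Also $h/G\le C\lambda d$. It follows that

$$\int_0^1|S|\,h/G\le\epsilon Jd+C\lambda d/\epsilon.$$

Since $\lambda=o(J)$, this integral is $o(Jd)$. Adding the squared bias and the variance gives (21), up to a factor $1+o(1)$.

Now let $z=O(1)$, so that $\lambda\asymp K$. By (3), $k=K-t\ge1$. By (16), $nG(k/K)\ge cK^{2\alpha+1}$. Since $\sum_{j<\alpha}\psi_{ij}^2\le\alpha^2K$, relations (16)–(19) give

$$E_hD_{\alpha,k}^2\le\frac{CK}{nG(k/K)}+CK^2e^{-cK^3}\le CK^{-2\alpha}.$$

By Lemma 2, the square root of the MISE is at most

$$(Q/\mu_\alpha)^{1/2}(t/K)^\alpha+CK^{-\alpha}(1+t)^{\alpha-1/2}.$$

If $z\asymp1$, then $t$ is bounded and this is $O(\lambda^{-\alpha})$. If $z\to0$, then $t\to\infty$ and $t/K\sim\lambda^{-1}\ln(1/z)$, so the first term dominates and matches (7). ∎

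**Proof of Theorem 5** By (12) and (16), $0\le h\le2K$. So truncation never increases the loss, and $\|\hat h-h\|^2\le4K^2$.

*Step 1: the selection rule.* Put $m_2=n_2G(1)$ and $s=K/m_2$. By Bernstein's inequality for the binomial law,

$$|Y_2(1)-m_2|\le\tfrac12\max(m_2,K^2)\tag{24}$$

with probability at least $1-2e^{-cK^2}$. If (24) holds and $Y_2(1)\ge2K^2$, then $m_2/2\le Y_2(1)\le3m_2/2$. The nonzero value of the penalty then lies between $\frac23\omega^2Ls$ and $2\omega^2Ls$.

Condition on the first part of the sample, and for $g\in\mathcal G$ put

$$Z_g=\int_0^1(g-h)I(Y_2\ge m_2/2)Y_2^{-1}\,dM_2.$$

Inequality (20), with $V=4s\|g-h\|^2$ and $b=4s$, shows that $2|Z_g|\le\omega^{-1}\|g-h\|^2+16\omega sv$ with probability at least $1-2e^{-v}$. Let $U$ be the smallest $v\ge0$ for which this holds for all $g\in\mathcal G$. Then $\Pr(U>v)\le CK^3e^{-v}$, and so $EU\le CL$.

If (24) holds and $Y_2(1)\ge2K^2$, the criterion in (14) equals $\|g-h\|^2-2Z_g+\operatorname{pen}(g)$ up to a term free of $g$. Hence, for every $g\in\mathcal G$,

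$$(1-\omega^{-1})\|\hat h-h\|^2+\operatorname{pen}(\hat h)\le(1+\omega^{-1})\|g-h\|^2+\operatorname{pen}(g)+32\omega sU.\tag{25}$$

*Step 2: part (i).* Here $m_2\ge cK^3/\omega$, so (24) implies $Y_2(1)\ge2K^2$. The failure of (24) contributes $o(1/n)$ to the MISE. The set $\mathcal G$ contains a truncated $\check h_{\alpha,J}$ with $J\sim J_n$, and $n_1\sim n$. Theorem 4, inequality (25) and the bound $s\le C\omega K/m$ give

$$\mathcal R(\hat h,\alpha,Q)\le(1+o(1))R_n(\alpha,Q)+C\omega^3LK/m.$$

If $\lambda\ge K/2$, this is the assertion. Otherwise $m\ge c\sqrt n$, and the last term is $o(R_n(\alpha,Q))$ because $R_n(\alpha,Q)\asymp m^{-2\alpha/(2\alpha+1)}$.

*Step 3: reduction of part (ii).* Now $\lambda\sim K$, and $\Lambda:=\ln(L/z)$ satisfies $\Lambda\to\infty$ and $\Lambda=o(K)$. Negligible events do not affect (15), because the loss is at most $4K^2$.

The event $\{U>\omega L/48\}$ is negligible. Outside it, take $g=g_0$ in (25): either $\hat h=g_0$, or the penalty on the left absorbs the last term. Also $\hat h=g_0$ when $Y_2(1)<2K^2$. Hence, outside a negligible event,

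$$\|\hat h-h\|^2\le\frac{\omega+1}{\omega-1}\|\tilde h_{\hat\alpha}-h\|^2.\tag{26}$$

*Step 4: the points of extrapolation.* Outside a negligible event, the analogue of (24) holds for $Y_1(k/K)$ and $n_1G(k/K)$ for all $k\le K$. We work on the event where it does.

By (16), for a large enough $C$ the integer $t=\lceil K\lambda^{-1}\ln(C\omega L/z)\rceil$ satisfies $n_1G(1-t/K)\ge2\omega LK^{2\alpha+1}$. Therefore, for $\gamma\le\alpha$,

$$t_\gamma\le t_\alpha\le(1+o(1))\Lambda=o(K),\qquad n_1G(k_\gamma/K)\ge\tfrac23\omega LK^{2\gamma+1}.\tag{27}$$

We also have

$$t_\alpha\le t_\gamma+CL.\tag{28}$$

This is trivial if $t_\alpha=0$. If $t_\alpha>0$, then $n_1G(1)\le2\omega LK^{2\alpha+1}$, so $\theta_0\ge K/2$ and $h\ge K/3$. Moving left from $k_\gamma/K$, the function $n_1G$ then grows by a factor of at least $e^{1/3}$ per cell. It exceeds $2\omega LK^{2\alpha+1}$ after $CL$ cells, which proves (28).

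On a cell with $n_1G(i/K)\ge K^2$ we have $Y_1(x)\ge n_1G(i/K)/2\ge cnG(x)$. Apply (20) with $v=\omega L$. Outside a negligible event, for all such cells and all $j<\alpha$,

$$\Big[\hat\theta_1(\psi_{ij})-\int h\psi_{ij}\Big]^2\le C\omega LK\int_{B_i}\frac h{nG}+\frac{C(\omega L)^2K}{[nG(i/K)]^2}.$$

Summing over $i\le k_\gamma$ and using (16) and (27), we get $D_{\gamma,k_\gamma}\le CK^{-\gamma}$ for all $\gamma\le\alpha$.

*Step 5: the choice of order.* Lemma 2 now gives

$$\|\tilde h_\alpha-h\|\le(Q/\mu_\alpha)^{1/2}(t_\alpha/K)^\alpha+CK^{-\alpha}(1+t_\alpha)^{\alpha-1/2}.\tag{29}$$

Let $\gamma<\alpha$. Since $h^{(\gamma)}$ is bounded and $t_\gamma=o(K)$, the same lemma gives

$$\|\tilde h_\gamma-h\|\le C(t_\gamma/K)^{\gamma+1/2}+CK^{-\gamma}(1+t_\gamma)^{\gamma-1/2}=o(\varepsilon_\gamma).$$

By (28) and (29),

$$\|\tilde h_\alpha-h\|\le C(t_\gamma/K)^\alpha+C(L/K)^\alpha=o(\varepsilon_\gamma).$$

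Thus $\alpha$ passes all comparisons in (13). It follows that $\hat\alpha\ge\alpha$ and $\|\tilde h_{\hat\alpha}-\tilde h_\alpha\|\le\varepsilon_\alpha$. Finally, (27) and $\ln\omega=o(\Lambda)$ give $\varepsilon_\alpha=o((\Lambda/K)^\alpha)$. Combining this with (26) and (29), we find that outside a negligible event

$$\|\hat h-h\|\le(1+o(1))(Q/\mu_\alpha)^{1/2}(\Lambda/\lambda)^\alpha,\tag{30}$$

uniformly over the class. This proves (15). ∎

**Proof of Theorem 6** Assume (a) and (b). By (b), for each $\alpha$ the sequence $Lz_\alpha^{-1/(2\alpha+1)}I(z_\alpha\ge1)$ tends to zero. A diagonal argument gives $\omega\to\infty$, $\omega\le L$, such that each of these sequences still tends to zero after multiplication by $\omega^3$. Any slower sequence has the same property.

Fix $\alpha$ and $Q$. Along the $n$ with $z\ge1$, Theorem 5(i) applies, and its remainder divided by $R_n(\alpha,Q)$ is $O(\omega^3Lz^{-1/(2\alpha+1)})=o(1)$. Along the $n$ with $z<1$, condition (b) gives $\ln L=o(\ln(1/z))$. Then Theorem 5(ii) applies, and (15) matches (7). This proves sufficiency.

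If (a) fails, apply Theorem 3 along a subsequence. If (b) fails, take a subsequence along which (5) holds and $z$ has a limit in $[0,\infty]$. An estimator that is sharp minimax for all classes must satisfy (9) for every $\beta>\alpha$. Consider the ratio of the right side of (9) to $R_n(\alpha,Q)$.

- If $z\to\infty$, the ratio is at least $c\min\{(\beta-\alpha)A^{-1/(2\alpha+1)},\,z^{2\alpha/(2\alpha+1)}\}$ for large $n$, with $c$ free of $\beta$. Its lower limit exceeds 1 when $\beta$ is large.
- If $z$ has a finite positive limit, the ratio is of order $(\ln L)^{2\alpha}$.
- If $z\to0$, its lower limit is at least $(1+1/A)^{2\alpha}$.

Each case contradicts sharp minimaxity for $\mathcal S(\alpha,Q,\lambda)$. ∎

**Proof of Theorem 7** Under (5) we have $\lambda\sim K$ and $\ln(L/z_\beta)\sim\ln(1/z_\beta)\asymp L$. So Theorem 5(ii) shows that $\hat h$ is sharp minimax for $\mathcal S(\beta,Q',\lambda)$, for any admissible $\omega$. In case (i), take $h^*=\hat h$ with $\ln\omega=o(\ln(L/z))$.

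In case (ii), put $\sigma^2=\lambda/m$ and $q=\lceil z^{1/(2\alpha+1)}\rceil=o(L)$. Let $\mathcal V$ be the space of piecewise polynomials of degree less than $\alpha$ on $qK$ equal subintervals. Let $\bar h$ be the projection estimator on $\mathcal V$, computed from the whole sample as in (11) and truncated to $[0,2K]$. By Taylor's formula and (16)–(19),

$$\mathcal R(\bar h,\alpha,Q)\le C(qK)^{-2\alpha}+CqK/m\le Cq\sigma^2=o(L\sigma^2).\tag{31}$$

We claim that, for fixed $u,\epsilon>0$ and large $n$,

$$\sup_{h\in\mathcal S(\beta,Q',\lambda)}P_h\big(\|\bar h-h\|>(1+\epsilon)\sigma\sqrt{uL}\big)\le e^{-uL/2}.\tag{32}$$

The approximation error is $o(\sigma\sqrt L)$, as in (31). By (16), Chernoff's bound and $m\ge cK^3$, outside a negligible event

$$Y(1-i/K)\ge(1-1/K)me^{i/2},\qquad0\le i<K.$$

It remains to bound, on this event, the norm of the linear functional $\xi$ on $\mathcal V$.

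Let $\phi\in\mathcal V$ have norm one and vanish on $(1-i/K,1]$. Then $\|\phi\|_\infty\le\alpha\sqrt{qK}$, and (20) applies to $\xi(\phi)$ with

$$V=(1+o(1))\sigma^2e^{-i/2},\qquad b=C\sqrt{qK}\,e^{-i/2}/m=o\big(\sigma e^{-i/4}L^{-1/2}\big).$$

For $v\asymp L$, the threshold in (20) is therefore $(1+o(1))\sigma e^{-i/4}\sqrt{2v}$.

Fix $\eta\in(0,1)$ and a positive integer $i_0$. The elements of $\mathcal V$ supported on the last $i_0$ cells $B_k$ form a space of dimension $\alpha qi_0=o(L)$. Its unit sphere has an $\eta$-net of $e^{o(L)}$ points. Taking $v=(1+\eta)uL/2$, we see that the norm of $\xi$ on this space is at most $\frac{1+\eta}{1-\eta}\sigma\sqrt{uL}$, except with probability $o(e^{-uL/2})$.

On each remaining cell $B_{K-i}$, use a $1/2$-net and $v=(u+2)L$. The squared norms of $\xi$ on these cells sum to at most $C(u+2)\sigma^2Le^{-i_0/2}$, again except with probability $o(e^{-uL/2})$. Choosing $\eta$ small and $i_0$ large proves (32).

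Put $u_0=4(\beta-\alpha)$. Let $h^*=\hat h$ if $\|\hat h-\bar h\|\le(1+2\epsilon)\sigma\sqrt{u_0L}$, and let $h^*=\bar h$ otherwise. By the triangle inequality and (31),

$$\mathcal R(h^*,\alpha,Q)\le[(1+2\epsilon)^2+o(1)]\,u_0L\lambda/m.$$

Now let $h\in\mathcal S(\beta,Q',\lambda)$. By (30), applied with order $\beta$, outside a negligible event

$$\|\hat h-h\|\le C(L/\lambda)^\beta=o(\sigma\sqrt L).$$

In that case $h^*\ne\hat h$ implies $\|\bar h-h\|>(1+\epsilon)\sigma\sqrt{u_0L}$. Using (32) with $u=u_0$ and with $u=4\beta+4$, we obtain

$$E_h\|h^*-h\|^2\le E_h\|\hat h-h\|^2+C\sigma^2Le^{-u_0L/2}+CK^2e^{-(2\beta+2)L}.$$

Since $\sigma^2L=\lambda^{-2\alpha}L/z\le C\lambda^{-2\alpha}$, the last two terms are $O(\lambda^{-2\beta})=o(R_n(\beta,Q'))$. Hence $h^*$ is sharp minimax for $\mathcal S(\beta,Q',\lambda)$. Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. ∎
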